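\documentclass[a4paper,12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{An elementary convergence proof for load balancing\\ under heterogeneous setup delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Paganini and Goldsztajn studied a fluid model of a cloud service in which tasks are split among server pools by a soft minimum of setup time plus waiting time, and join the pool queues without lag. They showed that, when total demand is strictly below total capacity, every trajectory converges to a unique equilibrium, whose rates minimize an entropy-regularized setup cost. Their argument combines Lagrange duality with a LaSalle-type analysis of a nonsmooth Lyapunov function. We give a short proof of convergence that needs only calculus. Conservation of flow forces the upper and lower limits of the queues to coincide, and this yields existence, uniqueness and attractivity of the equilibrium at once. We also give a self-contained proof of their theorem on proximal routing, for virtual capacities that lie below the true ones and in total exceed the demand.

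\medskip
\noindent\textit{Key words:} load balancing, fluid models, cooperative systems, global convergence.
\end{abstract}

\section{Introduction}\label{sec.intro}

A cloud service spreads its work over pools of servers in different locations. A task may have to be transferred, or have its data fetched, before it can run, so it incurs a \emph{setup time} that depends on both its type and the chosen pool. Dispatchers weigh these times against congestion, and they do so without talking to each other. It is then natural to ask whether their decisions settle down, and whether the outcome is efficient.

Paganini and Goldsztajn \cite{PG} answered both questions for a fluid model with \emph{myopic} dispatchers, which follow a soft minimum of the delay to service. Setup times affect the routing decisions in this model, but do not delay arrivals to the queues. If total demand is strictly below total capacity, then there is a unique equilibrium and all trajectories converge to it \cite[Proposition 3 and Theorem 4]{PG}. Our purpose is to prove this result more simply, under the same hypotheses.

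The only earlier proof we know is the one in \cite{PG}, which builds on an analysis of electric vehicle charging \cite{PF}. It identifies equilibria with the saddle points of a convex program, and obtains uniqueness from the Hessian of the dual function. That function is then shown to have compact superlevel sets, and is differentiated almost everywhere along trajectories. Since it does not see the queues that are below capacity, the proof concludes with a LaSalle-type argument and two uses of an auxiliary linear system.

We work instead with the vectors $u$ and $\ell$ of upper and lower limits of the queues. Once these are known to be finite, two observations suffice:
\begin{itemize}
\item Congestion at one pool can only push traffic toward the others. Hence every drift is nonnegative at $u$ and nonpositive at $\ell$.
\item The drifts add up to demand minus total service. Hence $u$ and $\ell$ have the same service rates, and the inflow to a single unsaturated pool shows that they also have the same waiting times. Thus $u=\ell$.
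\end{itemize}
The argument uses no duality, nonsmooth calculus or invariance principle. It also does not need to know beforehand that an equilibrium exists or is unique.

The tools are classical. Evaluating a differential equation at upper and lower limits is the \emph{method of fluctuations} of population dynamics \cite{HHG,Thieme}, and quadratic drift bounds are standard in queueing \cite{TE}. The cooperative structure of congestion-responsive routing was exploited by Como et al.\ \cite{CSADF,CLS}; see Remark \ref{rem.como}. Our contribution is to show that these ideas give a direct proof for the model of \cite{PG}.

Section \ref{sec.model} sets up the model. Section \ref{sec.myopic} treats the myopic rule, with the main proof in Section \ref{ssec.conv}. Section \ref{sec.prox} concerns the other convergence result of \cite{PG}, on proximal routing, which is proved separately in the Appendix. Section \ref{sec.concl} concludes.

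\section{Fluid model of the server pools}\label{sec.model}

We keep the notation of \cite{PG}. Pool $j=1,\ldots,n$ has $c_j>0$ servers of unit speed. Tasks of type $i=1,\ldots,m$ arrive at rate $r_i>0$ and have setup time $\tau_{ij}\geq 0$ at pool $j$.\footnote{Types with $r_i=0$ can be deleted. If none remains, every queue simply drains to zero.} Total demand and total capacity are
\[
R:=\sum_i r_i,\qquad C:=\sum_j c_j .
\]
Dispatcher $i$ sends tasks to pool $j$ at rate $x_{ij}$, so the matrix $X=(x_{ij})$ lies in
\[
\Delta_r:=\Big\{X\in\R_+^{m\times n}:\ \sum_j x_{ij}=r_i\ \ \forall i\Big\}.
\]

If pool $j$ holds $q_j$ tasks, then its service rate and waiting time are
\[
s_j(q):=\min(q_j,c_j),\qquad \mu_j(q):=\frac{[q_j-c_j]^+}{c_j}.
\]
Both are nondecreasing in $q_j$, and together they determine the queue:
\begin{equation}\label{eq.split}
q_j=s_j(q)+c_j\mu_j(q).
\end{equation}

\section{Myopic balancing}\label{sec.myopic}

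Fix $\epsilon>0$. Given waiting times $\mu$, the soft-min routing fractions and the resulting arrival rates at the pools are
\begin{equation}\label{eq.softmin}
\delta_{ij}(\mu):=\frac{e^{-(\tau_{ij}+\mu_j)/\epsilon}}{\sum_k e^{-(\tau_{ik}+\mu_k)/\epsilon}},
\qquad a_j(\mu):=\sum_i r_i\delta_{ij}(\mu).
\end{equation}
The myopic dynamics are
\begin{equation}\label{eq.dyn}
\dot q_j=\sum_i x_{ij}-s_j(q),\qquad \mu_j=\mu_j(q),\qquad x_{ij}=r_i\delta_{ij}(\mu).
\end{equation}
Equivalently, $\dot q=f(q)$ with $f_j(q):=a_j(\mu(q))-s_j(q)$. Since $|\partial\delta_{ij}/\partial\mu_k|\leq 1/\epsilon$, the field $f$ is Lipschitz on all of $\R^n$. Also, $f_j(q)>0$ when $q_j=0$. So each initial state in $\R_+^n$ gives a unique trajectory, which stays in $\R_+^n$ for all $t\geq0$.

Two properties can be read off \eqref{eq.softmin}:
\begin{itemize}
\item[(P1)] $\sum_j a_j(\mu)=R$.
\item[(P2)] For $k\neq j$, the rate $a_j(\mu)$ is strictly increasing in $\mu_k$. In particular, $f_j(q)$ is nondecreasing in $q_k$.
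\end{itemize}

\subsection{Equilibria and optimization}\label{ssec.opt}

We first recall in what sense equilibria are efficient. This is \cite[Theorem 2]{PG}, with a condensed version of its proof; it is not used in Section \ref{ssec.conv}. Consider the problem
\begin{equation}\label{eq.opt}
\min_{X\in\Delta_r}\ J(X):=\sum_{i,j}\Big[\tau_{ij}x_{ij}+\epsilon x_{ij}\log\frac{x_{ij}}{r_i}\Big]
\quad\text{subject to}\quad \sum_i x_{ij}\leq c_j\ \ \forall j,
\end{equation}
with Lagrangian $L(X,\mu):=J(X)+\sum_j\mu_j\big(\sum_i x_{ij}-c_j\big)$ on $\Delta_r\times\R_+^n$.

\begin{proposition}\label{prop.opt}
A triple $(q^*,X^*,\mu^*)$ is an equilibrium of \eqref{eq.dyn} if and only if $(X^*,\mu^*)$ is a saddle point of $L$ and $q_j^*=\sum_i x_{ij}^*+c_j\mu_j^*$ for all $j$. In that case $X^*$ is the unique solution of \eqref{eq.opt}.
\end{proposition}

\begin{proof}
By \eqref{eq.split}, the formula for $q^*$ holds at any equilibrium, so we may assume it in both directions. Up to terms that do not depend on $X\in\Delta_r$, the function $L(X,\mu^*)$ equals
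\[
\epsilon\sum_{i,j}x_{ij}\log\frac{x_{ij}}{r_i\delta_{ij}(\mu^*)}.
\]
The relative entropy of two probability vectors is nonnegative, and is zero only if they agree. So $x_{ij}=r_i\delta_{ij}(\mu^*)$ is the unique minimizer.

Next, $\mu^*$ maximizes $L(X^*,\cdot)$ over $\R_+^n$ exactly when, for each $j$, the numbers $c_j\mu_j^*$ and $c_j-\sum_i x_{ij}^*$ are nonnegative with product zero. This says that they are the positive and negative parts of their difference $q_j^*-c_j$; that is, $\mu_j^*=\mu_j(q^*)$ and $\sum_i x_{ij}^*=s_j(q^*)$. The equivalence follows. Finally, any feasible $X\neq X^*$ satisfies $J(X)\geq L(X,\mu^*)>L(X^*,\mu^*)=J(X^*)$.
\end{proof}

\subsection{Convergence via upper and lower limits}\label{ssec.conv}

We come to the main result, which comprises Proposition 3 and Theorem 4 of \cite{PG}. Inequalities between vectors are componentwise.

\begin{theorem}\label{thm.main}
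If $R<C$, then \eqref{eq.dyn} has exactly one equilibrium $(q^*,X^*,\mu^*)$, and every trajectory $(q(t),X(t),\mu(t))$ converges to it.
\end{theorem}

\begin{proof}
\emph{Step 1: trajectories are bounded.}
The function $E(q):=\frac12\sum_j c_j\mu_j(q)^2$ is continuously differentiable, with gradient $\mu(q)$. At a given time, let $k$ be a pool with the least waiting time, and put $\bar\tau:=\max_{i,j}\tau_{ij}$. Keeping only the $k$th term of the denominator in \eqref{eq.softmin} gives $a_j\leq Re^{\bar\tau/\epsilon}e^{-(\mu_j-\mu_k)/\epsilon}$. Since $ye^{-y/\epsilon}\leq\epsilon$, it follows that $(\mu_j-\mu_k)a_j\leq B:=\epsilon Re^{\bar\tau/\epsilon}$. Now $s_j=c_j$ whenever $\mu_j>0$, so (P1) and $C\mu_k\leq\sum_j c_j\mu_j$ give
\[
\dot E=\sum_j\mu_j(a_j-c_j)\leq nB+R\mu_k-\sum_j c_j\mu_j
\leq nB-\Big(1-\frac RC\Big)\sum_j c_j\mu_j .
\]
The right side is negative when $E$ is large. Hence $E$ stays bounded, and so does $q$.

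\medskip
\emph{Step 2: the drift at the upper and lower limits.}
Take any two trajectories $q(t)$ and $p(t)$. By Step 1, the numbers
\[
u_j:=\limsup_{t\to\infty}\,\max\{q_j(t),p_j(t)\},\qquad
\ell_j:=\liminf_{t\to\infty}\,\min\{q_j(t),p_j(t)\}
\]
are finite. We claim that
\begin{equation}\label{eq.signs}
f(u)\geq 0\geq f(\ell).
\end{equation}
Suppose that $f_j(u)<0$, and choose $\eta>0$ such that $f_j\leq-\eta$ on the cube $\prod_k[u_k-\eta,u_k+\eta]$. For large $t$ we have $q_k(t)\leq u_k+\eta$ for all $k$. If also $q_j(t)\geq u_j-\eta$, raise each other coordinate of $q(t)$ to $u_k+\eta$. This gives a point of the cube and, by (P2), does not decrease $f_j$; hence $\dot q_j(t)\leq-\eta$. So $q_j(t)$ eventually falls below $u_j-\eta$ and remains there. The same holds for $p_j(t)$, contradicting the definition of $u_j$. Reversing the inequalities proves the claim for $\ell$.

\medskip
\emph{Step 3: the limits coincide.}
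Summing \eqref{eq.signs} over the pools and using (P1), we get
\[
\sum_j s_j(u)\leq R\leq\sum_j s_j(\ell).
\]
But $\ell\leq u$ implies $s(\ell)\leq s(u)$. So all these inequalities, including those in \eqref{eq.signs}, are equalities:
\begin{equation}\label{eq.equal}
a(\mu(\ell))=s(\ell)=s(u)=a(\mu(u)),\qquad \sum_j s_j(u)=R.
\end{equation}
Since $R<C$, some pool $k$ has $u_k<c_k$, and therefore $\mu_k(\ell)=\mu_k(u)=0$. At the other pools $\mu_j(\ell)\leq\mu_j(u)$. By (P2), a strict inequality at any of them would give $a_k(\mu(\ell))<a_k(\mu(u))$, contrary to \eqref{eq.equal}. Thus $\mu(\ell)=\mu(u)$, and \eqref{eq.split} yields $\ell=u$.

Any two trajectories therefore converge to the same point $q^*$, and $f(q^*)=0$ by \eqref{eq.equal}. An equilibrium is a constant trajectory, so there is no other. Finally, $\mu(t)$ and $X(t)$ converge because they are continuous functions of $q(t)$.
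\end{proof}

By Proposition \ref{prop.opt}, the limiting rates solve \eqref{eq.opt}.

\begin{remark}\label{rem.como}
Property {\rm(P2)} makes \eqref{eq.dyn} a cooperative flow system, like those in \cite{CSADF,CLS}. The convergence theorems of those papers do not apply as stated. The first assumes strictly increasing outflows, whereas $s_j$ is constant above capacity. The second, which rests on an $\ell^1$ contraction principle, asks that routing respond strictly to the queues, whereas $\mu_j$ is constant below capacity. Step 3 gets around both obstacles by treating $s$ and $\mu$ in turn and recombining them through \eqref{eq.split}.
\end{remark}

\section{Proximal balancing with setup queues}\label{sec.prox}

The second policy of \cite{PG} keeps track of the number $z_{ij}$ of tasks in setup, and replaces waiting times by virtual queues $\nu_j\geq0$ that drain at rates $\tilde c_j$. Assume now that $\tau_{ij}>0$, and let $\gamma_{ij}:=1/\tau_{ij}$. The target is the problem
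\begin{equation}\label{eq.proxopt}
\min_{X\in\Delta_r,\,Z}\ P(X,Z):=\sum_{i,j}\tau_{ij}\Big[x_{ij}+\tfrac12(x_{ij}-\gamma_{ij}z_{ij})^2\Big]
\quad\text{subject to}\quad\sum_i x_{ij}\leq\tilde c_j\ \ \forall j.
\end{equation}
Let $\bar X(Z,\nu)$ be the minimizer of $P(X,Z)+\sum_{i,j}\nu_jx_{ij}$ over $X\in\Delta_r$. With $X=\bar X(Z,\nu)$, the dynamics are
\begin{subequations}\label{eq.prox}
\begin{align}
\dot q_j&=\sum_i\gamma_{ij}z_{ij}-\min(q_j,c_j),\label{eq.prox-q}\\
\dot z_{ij}&=x_{ij}-\gamma_{ij}z_{ij},\label{eq.prox-z}\\
\dot\nu_j&=\Big[\sum_i x_{ij}-\tilde c_j\Big]^+_{\nu_j},\label{eq.prox-nu}
\end{align}
\end{subequations}
where $[\alpha]_\beta^+$ is $\alpha$ for $\beta>0$ and $\max(\alpha,0)$ for $\beta=0$. By a solution we mean a locally absolutely continuous function on $[0,\infty)$, with $\nu\geq0$, that satisfies \eqref{eq.prox} almost everywhere. The following is \cite[Theorem 6]{PG}.

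\begin{theorem}\label{thm.prox}
Let $0<\tilde c_j<c_j$ for all $j$, and $R<\sum_j\tilde c_j$. Then every solution of \eqref{eq.prox} tends to an equilibrium $(q^*,Z^*,\nu^*)$ with these properties:
\begin{itemize}
\item[(a)] $(\bar X(Z^*,\nu^*),Z^*)$ solves \eqref{eq.proxopt}, with Lagrange multipliers $\nu^*$;
\item[(b)] $q_j^*=\sum_i\gamma_{ij}z_{ij}^*<c_j$ for all $j$.
\end{itemize}
\end{theorem}

In \cite{PG}, convergence of $(Z,\nu)$ is taken from the reduced Lagrangian theory of \cite{GP}, through an adaptation that is not written out. The Appendix gives a direct proof. It keeps the quadratic Lyapunov function of \cite{GP,PG}, and uses the familiar device of recentering it at a limit point (cf.\ \cite{Opial}). It needs neither the reduced Lagrangian nor the invariance principle for discontinuous systems that is commonly applied to such flows \cite{CMC,YLM}.

\section{Conclusion}\label{sec.concl}

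When demand is strictly below capacity, the myopic dynamics converge because queues stay bounded, flow is conserved, and congestion at one pool diverts traffic to the others. Comparing upper and lower limits turns these facts into a proof of existence, uniqueness and global attractivity of the equilibrium. Optimization is needed only to interpret the limit. As in \cite{PG}, no rate of convergence is obtained, and arrivals with a pure time delay are not covered.

\appendix

\section{Proof of Theorem \ref{thm.prox}}

\begin{proof}
We study the subsystem \eqref{eq.prox-z}--\eqref{eq.prox-nu}, which does not involve $q$, and return to the queues at the end. Write $a_j:=\sum_i x_{ij}$ and $a_j^*:=\sum_i x_{ij}^*$.

Completing the square shows that $X=\bar X(Z,\nu)$ is the projection of the matrix $(\gamma_{ij}(z_{ij}-\nu_j)-1)$ onto $\Delta_r$, in the Euclidean norm with weights $\tau_{ij}$. So $\bar X$ is Lipschitz, and $X$ is characterized within $\Delta_r$ by
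\begin{equation}\label{eq.vi}
\sum_{i,j}\big[\tau_{ij}+\nu_j+\tau_{ij}(x_{ij}-\gamma_{ij}z_{ij})\big](y_{ij}-x_{ij})\geq0\qquad\forall\,Y\in\Delta_r.
\end{equation}

\emph{Equilibria.}
Given $Z^*$ and $\nu^*\geq0$, put $x_{ij}^*:=\gamma_{ij}z_{ij}^*$. By \eqref{eq.vi}, the pair $(Z^*,\nu^*)$ is an equilibrium of the subsystem exactly when
\[
X^*\text{ minimizes }\sum_{i,j}(\tau_{ij}+\nu_j^*)x_{ij}\text{ on }\Delta_r,\qquad
a_j^*\leq\tilde c_j,\qquad \nu_j^*(\tilde c_j-a_j^*)=0\quad\forall j.
\]
These are the optimality conditions for minimizing $\sum_{i,j}\tau_{ij}x_{ij}$ under the constraints of \eqref{eq.proxopt}. The feasible set is compact and contains $x_{ij}=r_i\tilde c_j/\sum_k\tilde c_k$, so an equilibrium exists by linear programming duality. The quadratic term of $P$ is nonnegative and vanishes at $(X^*,Z^*)$, so every equilibrium satisfies (a).

\medskip
\emph{Dissipation.}
Fix a solution and any equilibrium $(Z^*,\nu^*)$. Add \eqref{eq.vi} at $(Z,\nu)$ with $Y=X^*$ to \eqref{eq.vi} at $(Z^*,\nu^*)$ with $Y=X$. Since $\tau_{ij}(x_{ij}-x_{ij}^*)=\tau_{ij}\dot z_{ij}+z_{ij}-z_{ij}^*$, the result is
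\[
\sum_{i,j}(z_{ij}-z_{ij}^*)\dot z_{ij}+\sum_j(\nu_j-\nu_j^*)(a_j-a_j^*)\leq-\sum_{i,j}\tau_{ij}\dot z_{ij}^2 .
\]
Moreover,
\[
(\nu_j-\nu_j^*)\dot\nu_j\leq(\nu_j-\nu_j^*)(a_j-\tilde c_j)\leq(\nu_j-\nu_j^*)(a_j-a_j^*).
\]
The first inequality is an equality unless $\nu_j=0$ and $a_j<\tilde c_j$, in which case it reads $0\leq\nu_j^*(\tilde c_j-a_j)$. The gap in the second is $\nu_j(\tilde c_j-a_j^*)\geq0$. Hence $V:=\frac12\|Z-Z^*\|_2^2+\frac12\|\nu-\nu^*\|_2^2$, with entrywise norms, satisfies
\begin{equation}\label{eq.dissip}
\dot V\leq-\sum_{i,j}\tau_{ij}\dot z_{ij}^2\qquad\text{almost everywhere.}
\end{equation}
So $(Z,\nu)$ is bounded, and therefore Lipschitz in time. By \eqref{eq.prox-z}, $\dot Z$ is bounded and Lipschitz as well, and by \eqref{eq.dissip} it is square integrable. An integrable, uniformly continuous function on $[0,\infty)$ tends to zero (Barbalat's lemma \cite[Lemma 8.2]{Khalil}). Thus $\dot Z\to0$.

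\medskip
\emph{Convergence.}
Choose $t_k\to\infty$ with $(Z(t_k),\nu(t_k))\to(\hat Z,\hat\nu)$. Since $\dot Z\to0$, we have $\bar X(\hat Z,\hat\nu)=(\gamma_{ij}\hat z_{ij})$. For the same reason, for each fixed $T$,
\[
\sup_{t\in[t_k-T,\,t_k]}\big|a_j(t)-\tilde c_j-b_j\big|\to0,\qquad\text{where } b_j:=\sum_i\gamma_{ij}\hat z_{ij}-\tilde c_j .
\]
Suppose that $b_j\neq0$. Take $T$ with $T|b_j|/2>\sup_t\nu_j(t)$, and let $k$ be large.
\begin{itemize}
\item If $b_j>0$, then $\dot\nu_j\geq b_j/2$ on $[t_k-T,t_k]$, which contradicts the choice of $T$.
\item If $b_j<0$, then $\nu_j$ is nonincreasing on this interval, and falls at rate at least $|b_j|/2$ while positive. So $\nu_j(t_k)=0$, and hence $\hat\nu_j=0$.
\end{itemize}
Thus $b_j\leq0$ and $b_j\hat\nu_j=0$ for all $j$, so $(\hat Z,\hat\nu)$ is an equilibrium. Take it as $(Z^*,\nu^*)$ in \eqref{eq.dissip}. Then $V$ is nonincreasing and $V(t_k)\to0$, so $(Z,\nu)\to(Z^*,\nu^*)$.

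\medskip
\emph{Pool queues.}
The input of \eqref{eq.prox-q} tends to $a_j^*\leq\tilde c_j<c_j$. Let $0<\eta<c_j-a_j^*$. For large $t$, we have $\dot q_j\leq-\eta/2$ when $q_j\geq a_j^*+\eta$, and $\dot q_j\geq\eta/2$ when $q_j\leq a_j^*-\eta$. Hence $q_j\to q_j^*:=a_j^*$, which is a rest point of \eqref{eq.prox-q} at $Z^*$ and gives (b).
\end{proof}

\end{document}
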